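# Maximum Likelihood and Cross Validation in Tikhonov Regularization with Discrete Gaussian Data: Exact Conditions for Convergence in Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Tikhonov regularization of a first kind integral equation of infinite rank, sampled at $n$ points with independent Gaussian errors. Either the points are independent and uniform and the kernel is continuous in mean square, or the points are evenly spaced and the kernel is Hölder continuous of order 1/2 in mean square. For each of the two classical parameter choices that do not use the noise level, maximum likelihood and generalized cross validation, we give a condition on the singular values that is necessary and sufficient for convergence in probability to every minimum norm solution. No regularity of the singular values or smoothness of the solution is assumed. For polynomial decay only cross validation converges for every solution, for exponential decay both rules do, and for the backward heat equation only maximum likelihood does. If the squared singular values are asymptotic to a multiple of $i^{-p}$, the relative error of maximum likelihood tends to $(p-1)^{-1/2}$ for every nonzero solution.

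**1. Introduction.** The right-hand side of a Fredholm equation of the first kind,

$$(1)\qquad (Kx)(s):=\int_0^1k(s,t)x(t)\,dt=g(s),\qquad 0\le s\le1,$$

is usually known only through measurements $d_i=g(s_i)+\varepsilon_i$, $1\le i\le n$. Let $x$ be the minimum norm solution in $L^2[0,1]$. Give $\mathbb R^n$ the inner product $\langle\mathbf u,\mathbf v\rangle=n^{-1}\sum u_iv_i$, and put $(K_nx)_i=(Kx)(s_i)$. The Tikhonov approximation to $x$ is

$$(2)\qquad x_{n,\alpha}=(K_n^*K_n+\alpha)^{-1}K_n^*\mathbf d .$$

Its filter function is $w_\alpha(\lambda)=\lambda/(\lambda+\alpha)$, and we write $r_\alpha=1-w_\alpha$. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the nonzero eigenvalues of $K^*K$. Groetsch and Vogel [7] showed, for general filters, that a deterministic choice $\alpha\to0$ gives convergence when

$$(3)\qquad V(\alpha):=\sum_i w_\alpha(\lambda_i)^2/\lambda_i=o(n).$$

They assumed that the eigenvalues of $K_n^*K_n$, and the corresponding coefficients of $x$, are uniformly controlled by their continuous counterparts.

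In practice $\alpha$ is computed from the data. With $H_\alpha=r_\alpha(K_nK_n^*)$, generalized cross validation (GCV) [6], [18] and maximum likelihood (ML) [1], [19] minimize, respectively,

$$(4)\qquad G(\alpha)=\frac{\langle H_\alpha\mathbf d,H_\alpha\mathbf d\rangle}{(n^{-1}\operatorname{tr}H_\alpha)^2}\qquad\text{and}\qquad G(\alpha)=\frac{\langle H_\alpha\mathbf d,\mathbf d\rangle}{(\det H_\alpha)^{1/n}}.$$

Neither rule uses the noise level. For worst case deterministic errors, no such rule converges [2]. For random errors one can ask which equations each rule solves. We answer this question for Gaussian errors and the two sampling schemes of Section 2. Convergence always means $\|x_{n,\hat\alpha}-x\|\to0$ in probability, where $\hat\alpha$ is an unrestricted global minimizer of (4).

ML converges for every $x$ if and only if

$$(5)\qquad \lambda_{\lceil\gamma i\rceil}/\lambda_i\to0\quad\text{as }i\to\infty,\text{ for every }\gamma>1 .$$

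When (5) fails, it converges for no $x\ne0$. To state the answer for GCV, put

$$(6)\qquad N(\alpha)=\sum_iw_\alpha(\lambda_i)^2,\qquad Q(\alpha)=\max_i\lambda_ir_\alpha(\lambda_i)^2,\qquad U(\alpha)=\int_\alpha^\infty\frac{|N'(\beta)|}{Q(\beta)}\,d\beta .$$

Here $N$ counts degrees of freedom and decreases from $\infty$ to $0$, while $Q$ is the largest squared bias of the fitted right-hand side over $\|x\|\le1$. For $M>0$ and small $\alpha$, define $\alpha^{(M)}>\alpha$ by $N(\alpha^{(M)})=N(\alpha)-M$. Then GCV converges for every $x$ if and only if

$$(7)\qquad V(\alpha)=O\big(U(\alpha^{(M)})\big)\quad\text{as }\alpha\to0,\text{ for every }M>0 .$$

Both conditions involve only the continuous operator. The comparison with the discrete operator that we need is proved in Lemma 1.

The classical analyses of these rules assume polynomial decay and replace the random criterion by its expectation. See Wahba [18] and Lukas [13] for GCV, and Wahba [19] and Lukas [14] for ML, which they found to undersmooth. K.-C. Li [11] treated the actual GCV minimizer, with the error measured in the data space. H. Li and Werner [10] obtained rates in the solution norm, under polynomial decay, for a related rule that uses the noise level. Jahn and Kirilin [8] proved error bounds for GCV with the truncated singular value decomposition in mildly ill-posed problems. Szabó, van der Vaart and van Zanten [17] analyzed ML in a polynomial sequence model, in a norm weaker than that of the penalty. Lucka et al. [12] studied the deterioration of risk estimators as ill-posedness increases. We know of no earlier necessary and sufficient condition for the convergence of Tikhonov's method with either rule in (4).

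**2. Discretely Sampled Data.** Throughout, $K$ has infinite rank, $x\perp\ker K$, and $s\mapsto k_s:=k(s,\cdot)$ is continuous into $L^2[0,1]$. Let $\kappa=\max\|k_s\|$. The errors are independent and normal, with mean zero and variance $\sigma^2>0$, and are independent of the points. We assume one of the following:

(R) The points $s_i$ are independent and uniformly distributed.

(E) The points are fixed, $s_i\in[(i-1)/n,i/n]$, and $\|k_s-k_{s'}\|\le C|s-s'|^{1/2}$.

We extend (2) and (4) to $\alpha\in[0,\infty]$ by taking limits, and allow any measurable choice of minimizer. The letters $c,C$ denote positive constants independent of $n$ and of the regularization parameters.

Put $T=K^*K$ and $T_n=K_n^*K_n=n^{-1}\sum k_{s_i}\otimes k_{s_i}$. Both have trace at most $\kappa^2$. Let $\lambda_{1n}\ge\lambda_{2n}\ge\dots\ge0$ be the eigenvalues of $T_n$, and define

$$A(\alpha)=\sum_i(w_\alpha r_\alpha)(\lambda_i)=\alpha V(\alpha),\qquad B(\alpha)=\sum_i(w_\alpha^2r_\alpha)(\lambda_i)=-\tfrac12\alpha N'(\alpha),$$

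$$b(\alpha)=\|T^{1/2}r_\alpha(T)x\|^2,\qquad \nu_n(\alpha)=\frac{1+A(\alpha)}{n\alpha}.$$

The quantities $N_n,A_n,B_n,b_n$ are formed in the same way from $T_n$. The function $\nu_n$ decreases continuously from $\infty$ to $0$. The condition $\nu_n(\alpha)\to0$ is (3) together with $n\alpha\to\infty$.

The first lemma shows that this condition itself controls the discrete spectrum. In case (R) it uses second moment estimates of the kind developed in learning theory [4], [5].

LEMMA 1. *For each $n$ and $\alpha>0$ there is a function $e=e_n(\alpha)\ge0$ of the sampling points such that $Ee^2\le C\nu_n(\alpha)$ and*

$$(8)\qquad \pm(T_n-T)\le(e+e^2)(T+\alpha),$$

$$(9)\qquad \sum_i[w_\alpha(\lambda_{in})-w_\alpha(\lambda_i)]^2\le e^2,$$

$$(10)\qquad |A_n(\alpha)-A(\alpha)|\le e(1+A(\alpha))^{1/2}+e^2 .$$

*If $n\alpha\ge1$, then also*

$$(11)\qquad Eb_n(\alpha)\le C\big(b(\alpha)+\|x\|^2/n\big).$$

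*The constants depend only on the kernel.*

*Proof.* Write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. By Mirsky's inequality, the $\ell^2$ distance between the ordered singular values of two operators is at most their Hilbert–Schmidt distance. Put $R=r_\alpha(T)$, $R_n=r_\alpha(T_n)$, $v=Rx$ and $Z=(T_n-T)(T+\alpha)^{-1}$. Then

$$(12)\qquad \Delta:=R_n-R=-R_nZ=-(T_n+\alpha)^{-1}(T_n-T)R .$$

Assume (R). Since $Z$ is an average of independent centered operators,

$$E\|Z\|_2^2\le n^{-1}\kappa^2E\|(T+\alpha)^{-1}k_{s_1}\|^2=\kappa^2V(\alpha)/n .$$

The selfadjoint operator $(T+\alpha)^{-1/2}(T_n-T)(T+\alpha)^{-1/2}$ is similar to $Z$, so its norm is at most $\|Z\|_2$. Also $\|\Delta\|_2\le\|Z\|_2$. Thus (8) and (9) hold whenever $e\ge\|Z\|_2$.

Next, $A_n-A=\operatorname{tr}[(I-2R)\Delta-\Delta^2]$ and $\Delta=-RZ-\Delta Z$. Hence

$$|A_n-A|\le|\tau|+2\|Z\|_2^2,\qquad \tau=\operatorname{tr}[(I-2R)RZ].$$

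The variable $\tau$ is the centered average of the terms $\alpha((I-2R)(T+\alpha)^{-2}k_{s_i},k_{s_i})$. Their absolute values are at most $\kappa^2/\alpha$ and have mean at most $A$. So $E\tau^2\le\kappa^2A/(n\alpha)$, and we take $e=|\tau|+2\|Z\|_2$. Finally, (12) gives

$$b_n^{1/2}\le\|T_n^{1/2}v\|+\alpha^{-1/2}\|(T_n-T)v\| .$$

The two terms have second moments $b$ and at most $\kappa^2b/(n\alpha)$. This proves (11).

Assume (E). Identify $\mathbb R^n$ isometrically with the step functions on the $n$ cells, and put $F=K_n-K$. Then $\|F\|_2^2\le C/n$. Let $h=\alpha^{-1/2}\|F\|_2$. For every $f$,

$$\big|\|K_nf\|^2-\|Kf\|^2\big|\le(h+h^2)(\|Kf\|^2+\alpha\|f\|^2).$$

As functions of $\sqrt\lambda$, both $w_\alpha$ and $(w_\alpha r_\alpha)^{1/2}$ have Lipschitz constant at most $\alpha^{-1/2}$. Mirsky's inequality now shows that $e=2h$ satisfies (8)–(10). Substituting $T_n-T=K_n^*F+F^*K$ in (12), and using $\|Kv\|\le\alpha^{1/2}\|x\|$, gives $b_n^{1/2}\le b^{1/2}+3\|F\|\,\|x\|$. This proves (11). □

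Let $\psi_{1n},\dots,\psi_{nn}$ be an orthonormal eigenbasis of $K_nK_n^*$ corresponding to $\lambda_{1n},\dots,\lambda_{nn}$. With $\delta=\sigma/\sqrt n$, write

$$y_i=\langle\mathbf d,\psi_{in}\rangle=\delta(\theta_i+\xi_i),\qquad \theta_i=\delta^{-1}\langle K_nx,\psi_{in}\rangle .$$

Given the points, the $\xi_i$ are independent standard normal variables. The error $x_{n,\alpha}-x$ is the sum of the bias $-r_\alpha(T_n)x$ and a noise term with squared norm

$$(13)\qquad \Pi_n(\alpha)=\delta^2\sum_i\frac{\lambda_{in}\xi_i^2}{(\lambda_{in}+\alpha)^2}.$$

The norm of the bias increases with $\alpha$, and $\|T_n-T\|\to0$ in probability by (8). So the bias tends to zero in probability along any random parameters that do. The function $\Pi_n$ decreases, and its conditional mean is $\sigma^2A_n(\alpha)/(n\alpha)$.

For nonnegative weights $a_i$, not all zero, we shall use the bound

$$(14)\qquad P\Big(\sum a_i\xi_i^2\le t\sum a_i\Big)\le2\sqrt t .$$

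If $\sum a_i=1$, it follows from $E\exp(-\sum a_i\xi_i^2/2t)\le(1+1/t)^{-1/2}$ and Markov's inequality.

LEMMA 2. *Let $\hat\alpha$ be any parameter computed from the data.*

(a) *Suppose that $\nu_n(\hat\alpha)\to0$ in probability, and that $x=0$ or $\hat\alpha\to0$ in probability. Then $x_{n,\hat\alpha}$ converges to $x$.*

(b) *Let $\alpha_j\to0$ with $A(\alpha_j)\ge1/4$. Fix $\nu>0$ and put $n_j=\lceil(1+A(\alpha_j))/(\nu\alpha_j)\rceil$. If $x_{n,\hat\alpha}$ converges to $x$, then along $n=n_j$,*

$$P\big(e_n(\alpha_j)\le1/20,\ \hat\alpha\le2\alpha_j\big)\to0 .$$

*Proof.* (a) Given $0<\nu\le1$, define $\alpha_n$ by $\nu_n(\alpha_n)=\nu$. With probability tending to one, $\Pi_n(\hat\alpha)\le\Pi_n(\alpha_n)$. By (10), $E\Pi_n(\alpha_n)\le C\nu$, and $\nu$ is arbitrary.

(b) On the stated event, (10) gives $A_n(\alpha_j)\ge(1+A(\alpha_j))/10$. Moreover $\Pi_n(\hat\alpha)\ge\Pi_n(\alpha_j)/4$. By (14), this exceeds $ct\nu$ outside a set of probability $2\sqrt t$. The bias is $o_P(1)$ on the event. Convergence therefore bounds the upper limit of its probability by $2\sqrt t$, for every $t>0$. □

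The following is a standard maximal inequality, of the type used for ordered smoothers by Kneip [9].

LEMMA 3. *Let $X$ be a continuous process on an interval, and let $D\ge0$ be continuous and monotone there. Suppose that*

$$EX(t)^4\le C_0D(t)^2,\qquad E(X(t)-X(t'))^4\le C_0(D(t)-D(t'))^2 .$$

*For all $\eta,\zeta>0$ there is $C=C(C_0,\eta,\zeta)$ such that $|X|\le\zeta D+C$ everywhere, with probability at least $1-\eta$.*

*Proof.* Use $D$ as the time variable. Kolmogorov's criterion [16, Theorem I.2.1] and scaling give $E\sup_{D\le2^j}X^4\le C4^j$. Thus $\sup_{D\le2^j}|X|$ exceeds $L2^{3j/4}$ with probability at most $CL^{-4}2^{-j}$. Sum over $j\ge0$ and take $L$ large. □

We apply this to sums $\sum a_i\xi_i$ and $\sum a_i(\xi_i^2-1)$, whose fourth moments are at most $60(\sum a_i^2)^2$.

We now put the two criteria in a common form. Write $w_i=w_\alpha(\lambda_{in})$ and $r_i=1-w_i$ for $i\le n$, and let $\bar w,\bar r$ be their averages. Then $G(\alpha)=\sum u_i(\alpha)^2y_i^2$, where $u_i>0$ is given by

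$$u_i=r_i/\bar r\quad\text{(GCV)},\qquad u_i^2=r_i\Big/\Big(\prod_jr_j\Big)^{1/n}\quad\text{(ML)}.$$

For GCV this normalization goes back to K.-C. Li [11]. Since $\sum\lambda_{in}\le\kappa^2$,

$$(15)\qquad \bar w\le-n^{-1}\sum\log r_i\le\kappa^2/(n\alpha).$$

In particular, $\bar r\ge1/2$ and $u_i\le2$ when $n\alpha\ge2\kappa^2$. Put

$$D(\alpha,\beta)=\sum_iu_i(\alpha)^2-\sum_iu_i(\beta)^2 .$$

Part (c) of the next lemma controls all small parameters at once, although nothing is known about the small discrete eigenvalues.

LEMMA 4. *The following hold for both rules.*

(a) *If $x\ne0$, then $\hat\alpha\to0$ in probability.*

(b) *If $0<\alpha\le\beta$, then $\sum(u_i(\alpha)-u_i(\beta))^2\le D(\alpha,\beta)$.*

(c) *For every $\eta>0$ there are $\zeta,C>0$, depending only on $\eta$, with the following property. Fix the points and $0<\alpha_0\le\beta$, where $n\beta\ge2\kappa^2$. With probability at least $1-\eta$,*

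$$(16)\qquad \inf_{0\le\alpha\le\alpha_0}\frac{G(\alpha)-G(\beta)}{\delta^2}\ge\zeta D(\alpha_0,\beta)-C\Big(1+\sum_iu_i(\beta)^2\theta_i^2\Big).$$

*Proof.* (a) For deterministic parameters with $n\alpha\to\infty$, and $q=1,2$, (15) and Chebyshev's inequality give

$$(17)\qquad \sum r_i^qy_i^2=\sigma^2+(T_nr_\alpha(T_n)^qx,x)+o_P(1).$$

These sums are the numerators in (4), and they increase with $\alpha$. The denominators are at most one, and tend to one for fixed $\alpha$. Since $(Tr_\alpha(T)^qx,x)$ is strictly increasing, $\inf_{\alpha\ge\alpha_0}G(\alpha)>G(\alpha_0/2)$ with probability tending to one, for each fixed $\alpha_0>0$.

(b) Both $u_i(\beta)$ and $\rho_i=u_i(\alpha)/u_i(\beta)$ are nondecreasing in $i$. We claim that

$$(18)\qquad \sum u_i(\beta)^2(\rho_i-1)\ge0 .$$

For GCV, $\sum u_i(\beta)(\rho_i-1)=0$, so (18) is Chebyshev's sum inequality with weights $u_i(\beta)$. For ML, $\sum\log\rho_i=0$. The same inequality gives $\sum u_i(\beta)^2\log\rho_i\ge0$, and $\rho_i-1\ge\log\rho_i$. With $f_i=u_i(\alpha)-u_i(\beta)$ we have

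$$D(\alpha,\beta)=2\sum u_i(\beta)f_i+\sum f_i^2,$$

and the first sum is nonnegative by (18).

(c) The variable $z_i=(\theta_i+\xi_i)^2$ is stochastically larger than $\xi_i^2$. The quantile transformation therefore gives independent variables $\chi_i\le z_i$, each distributed as $\xi_i^2$. Thus

$$\frac{G(\alpha)-G(\beta)}{\delta^2}\ge\sum(u_i(\alpha)^2-u_i(\beta)^2)\chi_i-\sum u_i(\beta)^2(z_i-\chi_i).$$

The last sum is nonnegative with mean $\sum u_i(\beta)^2\theta_i^2$, so Markov's inequality controls it. In the first sum write

$$u_i(\alpha)^2-u_i(\beta)^2=a_i+(f_i^+)^2,\qquad a_i=2u_i(\beta)f_i+(f_i^-)^2,$$

where $f^\pm$ are the positive and negative parts. By (18), $\sum a_i\ge0$.

The sequence $f_i^+=u_i(\beta)(\rho_i-1)^+$ is nondecreasing. By the strong law of large numbers, there is $\zeta\le1/2$, depending only on $\eta$, such that all the averages $l^{-1}\sum_{i>n-l}\chi_i$ exceed $2\zeta$ with probability at least $1-\eta/3$. On that event, summation by parts gives $\sum(f_i^+)^2\chi_i\ge2\zeta\sum(f_i^+)^2$. The first sum is then at least

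$$2\zeta D(\alpha,\beta)-|X(\alpha)|,\qquad X(\alpha)=\sum a_i(\chi_i-1).$$

Because $u_i(\beta)\le2$, each $a_i$ is a 4-Lipschitz function of $u_i(\alpha)\ge0$. By (b), Lemma 3 applies and gives $|X(\alpha)|\le\zeta D(\alpha,\beta)+C$ on $(0,\beta]$ with probability at least $1-\eta/3$. Finally, $D(\alpha,\beta)\ge D(\alpha_0,\beta)$ for $\alpha\le\alpha_0$. □

**3. Maximum Likelihood.** In this section $\hat\alpha$ is the ML parameter. We first restate (5). Let $m(\alpha)$ be the number of $\lambda_i\ge\alpha$.

If $\lambda_{\lceil\gamma i\rceil}\ge\lambda_i/L$, then $m(\lambda_i/L)\ge\gamma m(2\lambda_i)$. Conversely, if $m(\alpha/2)\ge\gamma^2m(\alpha)$ and $\alpha$ is small, then $\lambda_{\lceil\gamma i\rceil}\ge\lambda_i/2$ for $i=m(\alpha)+1$. So (5) is equivalent to $m(\alpha/2)/m(\alpha)\to1$. Furthermore,

$$A(\alpha)\asymp\sum_{l\in\mathbb Z}2^{-|l|}[m(2^l\alpha)-m(2^{l+1}\alpha)],\qquad m/4\le N\le m+A .$$

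Under (5), $m(2^{-l}\alpha)\le(3/2)^lm(\alpha)$ for small $\alpha$ and $l\ge0$, so dominated convergence gives $A=o(m)$. The converse follows from the term $l=-1$. Hence (5) is equivalent to

$$(19)\qquad A(\alpha)=o(N(\alpha))\quad\text{as }\alpha\to0 .$$

We need three facts about the criterion. If $n\alpha\ge2\kappa^2$, differentiation and (15) give

$$-\alpha\frac{d}{d\alpha}\sum u_i^2=\frac{\sum(w_i-\bar w)^2}{(\prod r_j)^{1/n}}\ge N_n-\bar w(N_n+A_n)\ge\frac{N_n}2-\frac{\kappa^2A_n}{n\alpha}.$$

Since $A_n(\alpha)/\alpha$ decreases and $N_n(2\alpha)\ge N_n(\alpha)/4$, integration and Lemma 1 yield

$$(20)\qquad D(\alpha,2\alpha)\ge N(\alpha)/32-O_P(1)$$

whenever $n\alpha\ge2\kappa^2$ and $\nu_n(\alpha)$ stays bounded. Next, $\lambda r_\beta(\lambda)\le\beta$ implies

$$(21)\qquad \sum u_i(\beta)^2\theta_i^2\le2n\beta\|x\|^2/\sigma^2\qquad(n\beta\ge2\kappa^2).$$

Finally, at a minimizer in $(0,\infty)$ the equation $G'(\alpha)=0$ is the familiar identity (see MacKay [15])

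$$(22)\qquad \|x_{n,\alpha}\|^2=\frac{N_n(\alpha)+A_n(\alpha)}{n\alpha}\sum r_iy_i^2 .$$

The fraction in (22) decreases with $\alpha$. The sum increases and is at most $\langle\mathbf d,\mathbf d\rangle=\sigma^2+\|Kx\|^2+o_P(1)$.

THEOREM 1. *Under the assumptions of Section 2, the following are equivalent:*

(a) *condition (5) holds;*

(b) *the ML approximations converge in probability for every $x$;*

(c) *they converge in probability for some $x\ne0$.*

*Proof.* Assume (a). Fix $0<\nu\le1/(2\kappa^2)$ and define $\alpha_n\to0$ by $\nu_n(\alpha_n)=\nu$. By (19),

$$n\alpha_n=(1+A(\alpha_n))/\nu=o(N(\alpha_n)).$$

Apply (16) with $\alpha_0=\alpha_n$ and $\beta=2\alpha_n$. By (20) and (21), its right side is positive with probability tending to one, for each $\eta$. Hence $P(\hat\alpha\le\alpha_n)\to0$. Thus $\nu_n(\hat\alpha)\to0$ in probability, and Lemmas 2(a) and 4(a) give (b). Clearly (b) implies (c).

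Suppose that (c) holds and (a) fails. There are then $\alpha_j\to0$ with $N(\alpha_j)\le CA(\alpha_j)$, so that $A(\alpha_j)\to\infty$. Take $n=n_j$ as in Lemma 2(b). For small $\nu$, the event $e_n(\alpha_j)\le1/20$ has probability at least $1/2$. If it occurs and $\hat\alpha\ge\alpha_j$, then (9), (10) and (22) give

$$\|x_{n,\hat\alpha}\|^2\le C\nu\langle\mathbf d,\mathbf d\rangle .$$

This also holds when $\hat\alpha=\infty$. If $\nu$ is small enough, the right side is below $\|x\|^2/4$ with probability tending to one. Convergence therefore forces $P(e_n(\alpha_j)\le1/20,\ \hat\alpha\ge\alpha_j)\to0$. Together with Lemma 2(b), this is a contradiction. □

For power decay the error has a limit. The order of $\hat\alpha$ in the proof agrees with that found in [14], [19] for the minimizer of the expected criterion.

THEOREM 2. *Under the assumptions of Section 2, suppose that $i^p\lambda_i$ has a finite positive limit for some $p>1$. Then, for every $x\ne0$, the ML approximations satisfy*

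$$\|x_{n,\hat\alpha}-x\|^2\to\frac{\|x\|^2}{p-1}\quad\text{in probability.}$$

*Proof.* Comparison with integrals gives $N(\alpha)\sim c\alpha^{-1/p}$ and

$$\frac{A(\alpha)}{N(\alpha)+A(\alpha)}\to\frac{\int_0^\infty t^p(1+t^p)^{-2}\,dt}{\int_0^\infty(1+t^p)^{-1}\,dt}=\frac1p .$$

Define $\beta_n$ by $\sigma^2N(\beta_n)=n\beta_n\|x\|^2$, and put $\phi(t)=\|x\|^2t^{-1-1/p}$.

For fixed $t>0$ and $\alpha=t\beta_n$, we have $n\alpha\to\infty$, and $\nu_n(\alpha)$ is bounded. By Lemma 1, $N_n/N$ and $A_n/A$ tend to one in probability. The conditional variance of $\Pi_n$, divided by its squared conditional mean, is at most $1/A_n$. Thus

$$\Pi_n(t\beta_n)\to\phi(t)/(p-1).$$

The inner product of the noise term with $w_\alpha(T_n)x$ has variance at most $\sigma^2\|x\|^2/(n\alpha)$. Using also (17), we see that the two sides of (22) tend in probability to

$$\|x\|^2+\frac{\phi(t)}{p-1}\qquad\text{and}\qquad\frac{p\,\phi(t)}{p-1}.$$

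Each factor is monotone in $t$ and has a continuous limit, so the convergence is uniform on compact subsets of $(0,\infty)$. The two limits agree only at $t=1$.

It remains to keep $\hat\alpha/\beta_n$ away from $0$ and $\infty$. Apply (16) with $\beta=\beta_n$ and $\alpha_0=\beta_n/L$, where $L\ge2$. By (20),

$$D(\alpha_0,\beta)\ge\big(L^{1/p}/32-o_P(1)\big)N(\beta_n),$$

whereas the bound (21) equals $2N(\beta_n)$. Hence $\limsup_nP(\hat\alpha\le\beta_n/L)\to0$ as $L\to\infty$.

On the event $\hat\alpha\ge L\beta_n$, (22) gives $\|x_{n,\hat\alpha}\|^2\le C\phi(L)+o_P(1)$. However, $\|x_{n,\alpha}\|$ decreases in $\alpha$ and tends to $\|w_\alpha(T)x\|$ for fixed $\alpha$. By Lemma 4(a), $\|x_{n,\hat\alpha}\|\ge\|x\|/2$ with probability tending to one. So $P(\hat\alpha\ge L\beta_n)\to0$ for large $L$.

We conclude that $\hat\alpha/\beta_n\to1$ and $\Pi_n(\hat\alpha)\to\phi(1)/(p-1)$. The bias tends to zero, and the result follows. □

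**4. Generalized Cross Validation.** Now $\hat\alpha$ is the GCV parameter. For $\alpha\le\beta$ put $\Gamma(\alpha,\beta)=N(\alpha)-N(\beta)$. The identity $w_\alpha-w_\beta=(1-\alpha/\beta)w_\alpha r_\beta$ gives

$$(23)\qquad \tfrac12\Gamma(\alpha,\beta)\le(1-\alpha/\beta)\sum_i(w_\alpha^2r_\beta)(\lambda_i)\le\Gamma(\alpha,\beta).$$

We also use repeatedly that $Q$ is increasing and that

$$(24)\qquad \tfrac14\min(\lambda,\beta^2/\lambda)\le\lambda r_\beta(\lambda)^2\le\min(\lambda,\beta^2/\lambda).$$

LEMMA 5. *If $\nu_n(\alpha)\le1/(8\kappa^2)$ and $e_n(\alpha)\le1/4$, then, with absolute constants,*

$$c\,\Gamma(\alpha,\beta)-C\le D(\alpha,\beta)\le C\,\Gamma(\alpha,\beta)+C\qquad\text{for all }\beta\ge\alpha .$$

*Proof.* Let $\Gamma_n=N_n(\alpha)-N_n(\beta)$. By (8) and the minimax principle, $r_\beta(\lambda_{in})$ and $r_\beta(\lambda_i)$ agree within a factor of two. So (9) and (23) give $c\Gamma-C\le\Gamma_n\le C\Gamma+C$.

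At a parameter $t\ge\alpha$, differentiation gives

$$-t\frac{d}{dt}\sum u_i(t)^2=\frac{2}{\bar r^2}\Big(B_n(t)-\frac{A_n(t)^2}{n\bar r}\Big).$$

The right side is nonnegative and $1/2\le\bar r\le1$, so it lies between $2B_n-4A_n^2/n$ and $8B_n$. In particular, $D\le4\Gamma_n$.

Let $\tau$ be the sum of those $\lambda_{in}$ that are less than $\alpha$. Then $\tau\le\min(\kappa^2,4\alpha A_n(\alpha))$. There are at most $\kappa^2/\alpha$ other eigenvalues. Applying the Cauchy–Schwarz inequality to these gives

$$A_n(t)^2\le2\kappa^2B_n(t)/\alpha+2\tau^2/t^2 .$$

Since $8\kappa^2\le n\alpha$, integration yields

$$D(\alpha,\beta)\ge\frac{\Gamma_n}2-\frac{4\tau^2}{n\alpha^2}\ge\frac{\Gamma_n}2-\frac{16\kappa^2A_n(\alpha)}{n\alpha}.$$

The last term is bounded, by (10). □

THEOREM 3. *Under the assumptions of Section 2, condition (7) implies that the GCV approximations converge in probability for every $x$.*

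*Proof.* Fix $\eta>0$. Take any $\nu\le\min(1,1/(8\kappa^2))$ so small that $\nu_n(\alpha)=\nu$ implies $P(e_n(\alpha)>1/4)\le\eta$. Define $\alpha_n\to0$ by $\nu_n(\alpha_n)=\nu$, and put $a=\alpha_n^{(M)}$, with $M$ to be chosen later.

Let $N(\tilde\alpha)=N(\alpha_n)+1$. Since $|N'|\le2V$ and $V$ decreases, $1\le2\alpha_nV(\tilde\alpha)$. Thus $\nu n\le3V(\tilde\alpha)$, and (7), with $M+1$ in place of $M$, gives

$$(25)\qquad U(a)\ge c_1n$$

for large $n$ and some $c_1>0$. Also $N(a)\le N(\alpha_n)=o(1/\alpha_n)=o(n)$, because $\sum\lambda_i<\infty$. We claim that

$$(26)\qquad \omega_n:=\inf_{\beta>a}\frac{n\,b(\beta)}{\Gamma(a,\beta)}\to0 .$$

Put $\ell_1=\lambda_1$, and let $\ell_{l+1}$ be the largest eigenvalue not exceeding $\ell_l/2$. For each $l$ with $\ell_l>a$, set

$$I_l=[\max(a,\ell_{l+1}),\ell_l],\qquad t_l=\max\big(2a,\sqrt{\ell_l\ell_{l+1}}\big).$$

By (24), $Q(\beta)\ge c(\ell_{l+1}+\beta^2/\ell_l)$ on $I_l$. In particular $Q\ge ct_l^2/\ell_l$ there. For $\beta\ge t_l$, convexity of $N$ gives $|N'(\beta)|\le2\Gamma(a,t_l)/t_l$. Splitting the integral at $t_l$, we obtain

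$$\int_{I_l}\frac{|N'|}{Q}\le C\,\Gamma(a,t_l)\,\ell_l/t_l^2 .$$

Let $x_i$ be the coefficients of $x$ in the eigenbasis of $T$. By (24),

$$b(t_l)\,\ell_l/t_l^2\le h_l:=\sum_ix_i^2\min(\lambda_i/\ell_{l+1},\ \ell_l/\lambda_i).$$

An eigenvalue larger than $\ell_{l+1}$ is larger than $\ell_l/2$. Summing two geometric series therefore gives $\sum h_l\le6\|x\|^2$.

For fixed $l_0$, the range $\beta\ge\ell_{l_0}$ contributes at most $N(a)/Q(\ell_{l_0})=o(n)$ to $U(a)$. If $\omega_n>0$ and $n$ is large, (25) now gives

$$c_1n/2\le Cn\,\omega_n^{-1}\sum_{l\ge l_0}h_l .$$

As $l_0$ is arbitrary, (26) follows.

Choose $\beta_n>a$ with $nb(\beta_n)=o(\Gamma(a,\beta_n))$, and put $\Gamma^*=\Gamma(\alpha_n,\beta_n)\ge M$. By (11) and (15),

$$E\sum u_i(\beta_n)^2\theta_i^2\le4\delta^{-2}Eb_n(\beta_n)\le C+o(\Gamma^*).$$

Combine Markov's inequality, Lemma 5 and (16). With probability at least $1-3\eta$,

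$$\inf_{\alpha\le\alpha_n}\frac{G(\alpha)-G(\beta_n)}{\delta^2}\ge(c-o(1))\Gamma^*-C,$$

where $c$ and $C$ do not depend on $M$. For $M$ large, and then $n$ large, the right side is positive. Hence $\limsup P(\nu_n(\hat\alpha)\ge\nu)\le3\eta$ for every sufficiently small $\nu$. It follows that $\nu_n(\hat\alpha)\to0$ in probability, and Lemmas 2(a) and 4(a) finish the proof. □

For the converse we first choose convenient parameters at which (7) fails. Put

$$W(\alpha)=\sum_{\lambda_i\le\alpha}w_\alpha(\lambda_i)^2 .$$

Then $W\le A$, and $W(\alpha)\ge1/4$ whenever $\alpha$ is an eigenvalue.

LEMMA 6. *If (7) fails, there is a sequence of pairs $\alpha\le\alpha'$, with $\alpha\to0$, along which:*

(a) *$\Gamma(\alpha,\alpha')$ is bounded and $U(\alpha')=o(V(\alpha))$;*

(b) *$Q(\beta)\le16\max_{\lambda_i\ge\alpha}\lambda_ir_\beta(\lambda_i)^2$ for all $\beta\ge\alpha'$;*

(c) *either $W(\alpha)\ge1/4$, or $\alpha'=\alpha$ and $\Gamma(\alpha,2\alpha)\ge1$.*

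*Proof.* There are $M\ge1$ and a sequence $a\to0$ with $U(a^{(M)})=o(V(a))$. Let $\gamma\le a<\ell$ be the adjacent eigenvalues. By (24), property (b) holds if $\alpha$ is an eigenvalue. It also holds if $\gamma\le\alpha\le\ell$ and $\alpha'\ge\frac12\sqrt{\gamma\ell}$. Each choice below is of one of these two kinds.

If the eigenvalues $\lambda_i\ge\ell$ contribute at least half of $V(a)$, then $V(\ell)\ge V(a)/8$. In this case take $\alpha=\ell$ and $\alpha'=\ell^{(M)}$. Otherwise

$$(27)\qquad V(t)\ge\tfrac18(a/t)^2V(a),\qquad\gamma\le t\le a .$$

Put $\beta_0=\max(2a,\sqrt{\gamma\ell})$ and $\Gamma_0=\Gamma(a,\beta_0)$. By (23), $W(a)\le4\Gamma_0$ and $\sum_{\lambda_i\ge\ell}r_{\beta_0}(\lambda_i)\le8\Gamma_0$. A second use of (23) gives

$$(28)\qquad \Gamma(t,\beta_0)\le2W(t)+16\Gamma_0\le24(a/t)^2\Gamma_0,\qquad\gamma\le t\le a .$$

If $\Gamma_0\le2M$, let $\alpha$ be the largest point of $[\gamma,a]$ at which $W\ge1/4$, and let $\alpha'=\max(\beta_0,a^{(M)})$. Then $W(\alpha)\le8M$, and (a) follows from (28) and the monotonicity of $U$ and $V$.

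If $\Gamma_0>2M$, then $\beta_0>a^{(M)}$ and

$$(29)\qquad U(a^{(M)})\ge U(\beta_0)+\frac{\Gamma_0}{2Q(\beta_0)} .$$

When $\beta_0=\sqrt{\gamma\ell}$, take $\alpha=\alpha'=\gamma$. Here $Q(\beta_0)\le\gamma\le4Q(\gamma)$. So (27)–(29) give

$$U(\gamma)\le U(\beta_0)+\frac{\Gamma(\gamma,\beta_0)}{Q(\gamma)}\le C(a/\gamma)^2U(a^{(M)})=o(V(\gamma)).$$

When $\beta_0=2a$, take $\alpha=\alpha'=a$. Since $Q(2a)\le4Q(a)$, (29) gives $U(a)\le8U(a^{(M)})$. The second alternative in (c) holds. □

THEOREM 4. *Under the assumptions of Section 2, if (7) fails, there is an $x$ for which the GCV approximations do not converge in probability.*

*Proof.* Let $(\alpha_j,\alpha_j')$ be the pairs of Lemma 6. By (c) and (23), $A(\alpha_j)\ge1/4$. Fix a small absolute constant $e_0\le1/20$, and then a small $\nu$ depending only on the kernel. Define $n_j$ as in Lemma 2(b). We may assume that $P(e_{n_j}(\alpha_j)\le e_0)\ge1/2$. We shall construct $x$ so that, for any points satisfying this inequality, the conditional probability of $\hat\alpha\le2\alpha_j$ is bounded below for large $j$. Lemma 2(b) then gives the theorem.

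*Construction of $x$.* For $\beta\ge\alpha_j'$, let $i(\beta)$ be the first index attaining the maximum in Lemma 6(b). Put

$$p_{ij}=16\int_{\{\beta\ge\alpha_j':\ i(\beta)=i\}}\frac{|N'(\beta)|}{Q(\beta)}\,d\beta .$$

Then $p_{ij}=0$ when $\lambda_i<\alpha_j$, and $\sum_ip_{ij}=16U(\alpha_j')=o(n_j)$. As $r_\beta$ increases with $\beta$,

$$\sum_ip_{ij}\lambda_ir_\beta(\lambda_i)^2\ge\big(N(\alpha_j')-N(\beta)\big)^+\qquad\text{for all }\beta .$$

Choose $\Lambda_j\to\infty$ with $\Lambda_jn_j^{-1}\sum_ip_{ij}\to0$. Passing to a subsequence, we may assume that $\alpha_j$ decreases and

$$\sum_{l>j}\Lambda_ln_l^{-1}\sum_ip_{il}=o(1/n_j).$$

Define $x$ by its coefficients $x_i=(\sum_j\Lambda_jp_{ij}/n_j)^{1/2}$.

Fix a large $j$ and drop it from the notation. The part of $x$ belonging to eigenvalues below $\alpha$ has norm $o(n^{-1/2})$. Deleting it changes the conditional law of the data by $o(1)$ in total variation, uniformly in the points. We therefore delete it. We still have

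$$(30)\qquad n\,b(\beta)\ge\Lambda\big(N(\alpha')-N(\beta)\big)^+ .$$

*The discrete signal.* Fix points with $e\le e_0$. For $\beta\ge\alpha$, put $v=r_\beta(T)x$ and $v_n=r_\beta(T_n)x$. Since $x$ has no components below $\alpha$, we have $\|(T+\alpha)^{1/2}v\|^2\le2b(\beta)$. By (8), and (12) at $\beta$,

$$\|(T+\alpha)^{1/2}(v_n-v)\|\le Ce_0\|(T+\alpha)^{1/2}v\| .$$

Another use of (8) gives $|b_n(\beta)-b(\beta)|\le Ce_0b(\beta)$, with an absolute constant.

Let $S(\beta)=\sum r_\beta(\lambda_{in})^2\theta_i^2=b_n(\beta)/\delta^2$. For $\lambda\ge\alpha$ and $\beta\ge2\alpha$ we have $r_\beta(\lambda)\ge\frac43r_\alpha(\lambda)$, so $b(\alpha)\le\frac9{16}b(\beta)$. If $e_0$ and $\nu$ are small, it follows from (15) that

$$\sum(u_i(\beta)^2-u_i(\alpha)^2)\theta_i^2\ge S(\beta)/3,\qquad\beta\ge2\alpha .$$

*The noise.* Apply Lemma 3 twice on $[\alpha,\infty]$. The process $\sum r_\beta(\lambda_{in})^2\theta_i\xi_i$ satisfies its hypotheses with the monotone function $S$; here take $\zeta=1/96$. By Lemma 4(b), the process $\sum(u_i(\beta)^2-u_i(\alpha)^2)(\xi_i^2-1)$ satisfies them with $D(\alpha,\cdot)$; here take $\zeta=1$. Expanding $(\theta_i+\xi_i)^2$, we find that, with probability at least $3/4$,

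$$\frac{G(\beta)-G(\alpha)}{\delta^2}\ge\frac{S(\beta)}6-2D(\alpha,\beta)-C\qquad\text{for all }\beta\ge2\alpha .$$

Lemmas 5 and 6(a), with (30), give $D(\alpha,\beta)\le C+CS(\beta)/\Lambda$. Hence, for large $j$ and a constant $C_1$ independent of $j$ and of the points,

$$(31)\qquad P\Big(\inf_{\beta\ge2\alpha}\frac{G(\beta)-G(\alpha)}{\delta^2}\ge\frac{S(2\alpha)}{12}-C_1\Big)\ge\frac34 .$$

If $S(2\alpha)>12C_1$, this is the required bound. By (30), that is so for large $j$ under the second alternative of Lemma 6(c). We are left with the case

$$S(2\alpha)\le12C_1,\qquad W(\alpha)\ge1/4 .$$

*A change of measure.* Evaluate $w_i,r_i,\bar w$ at $\alpha$, and put

$$J=\{i:w_i\ge6\bar w\},\qquad F=\Big(\sum_{i\in J}w_i^2r_i^4\Big)^{1/2}.$$

By (8), $r_i\ge1/3$ when $\lambda_i\le\alpha$. So (9) gives $\sum w_i^2r_i^4\ge3^{-4}(\frac12-e_0)^2$. The indices outside $J$ contribute at most $6\bar wA_n(\alpha)\le C\nu$. Thus $F\ge c>0$ if $\nu$ is small.

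We have $r_{2\alpha}^2\ge r_\alpha^2(1+w_\alpha)$ and, for small $\nu$, $\bar r^{-2}\le1+3\bar w$. Therefore

$$u_i(\beta)^2-u_i(\alpha)^2\ge\tfrac12w_ir_i^2\qquad(i\in J,\ \beta\ge2\alpha).$$

For a constant $L$, put $\rho_i=Lw_ir_i^2/F$ on $J$ and $\rho_i=0$ elsewhere. Replace $y_i$ by $\tilde y_i=(1+\rho_i)^{1/2}y_i$. This raises the infimum in (31) by at least

$$\frac L{2F}\sum_{i\in J}w_i^2r_i^4(\theta_i+\xi_i)^2 .$$

By (14) and stochastic domination, this quantity exceeds $LF/128$ with probability at least $3/4$. Choose $L$, independently of $j$, so that $LF/128>C_1$. The event

$$\mathcal E=\Big\{\inf_{\beta\ge2\alpha}G(\beta)>G(\alpha)\Big\}$$

then has probability at least $1/2$ under the law $\tilde P$ of $\tilde y$. The Kullback–Leibler divergence of $\tilde P$ from the law $P$ of $y$ is

$$\frac12\sum\Big[\rho_i-\log(1+\rho_i)+\theta_i^2\big(\sqrt{1+\rho_i}-1\big)^2\Big]\le L^2\Big(1+\frac{S(\alpha)}{F^2}\Big)\le C .$$

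It is also at least $\tilde P(\mathcal E)\log(1/P(\mathcal E))-\log2$. Hence $P(\mathcal E)$ is bounded below, uniformly in $j$ and the points. On $\mathcal E$ we have $\hat\alpha\le2\alpha$. □

The proofs of Theorems 1 and 3 show that $\nu_n(\hat\alpha)\to0$, and $\nu_n$ is decreasing. With Lemmas 2(a) and 4(a), this gives a way of combining the rules.

COROLLARY. *Under the assumptions of Section 2, if either (5) or (7) holds, the larger of the ML and GCV parameters gives convergence in probability for every $x$.*

**5. Some Illustrations.** A convenient sufficient condition for (7) is

$$(32)\qquad 1+A(\alpha)=O(B(\alpha)).$$

Indeed, (32) bounds $-\alpha N'(\alpha)$ below, so $\alpha^{(M)}\le L\alpha$ for a constant $L$ depending on $M$. Since $Q(\beta)\le\beta$ and $B(t\alpha)\ge t^{-2}B(\alpha)$ for $t\ge1$, integration over $[L\alpha,2L\alpha]$ gives $U(\alpha^{(M)})\ge cB(\alpha)/\alpha\ge cV(\alpha)$. Conditions (5) and (32) are unaffected if the eigenvalues are multiplied by factors bounded above and away from zero.

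Take first polynomial decay, $\lambda_i\asymp i^{-p}$ with $p>1$. Here $A\asymp B\asymp\alpha^{-1/p}$, so GCV converges for every solution. Condition (5) fails, so ML converges for no nonzero solution. Numerical differentiation, where $k(s,t)=1$ for $t\le s$ and $0$ otherwise, satisfies the Hölder condition in (E) and has $\lambda_i=((i-\frac12)\pi)^{-2}$. By Theorem 2, the ML error in that problem tends to $\|x\|$, whatever the noise variance.

Next let $\lambda_i\asymp\exp(-pi^q)$ with $p,q>0$. Condition (5) always holds, so ML converges. For $q\le1$, counting the eigenvalues in intervals of fixed logarithmic length gives $A\asymp B\asymp(\log1/\alpha)^{1/q-1}$, so GCV converges too. The case $q=1$ covers the problem of harmonic continuation in the disk discussed in [7].

For $q>1$, GCV fails for some $x$. More generally, suppose that $\lambda_{i+l}/\lambda_i\to0$ for some fixed $l$. Then $A$ is bounded, and so is $|N-m|\le4A$. By (24), $Q(\beta)\ge\lambda_{m(\beta)+1}/4$. At $\alpha=\lambda_j$ we therefore have, for a sufficiently large $M$,

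$$U(\alpha^{(M)})\le C\sum_{i\le j-l}\lambda_i^{-1}=o(\lambda_j^{-1}),\qquad V(\alpha)\ge\tfrac14\lambda_j^{-1}.$$

Thus (7) fails. The backward heat equation on an interval is the case $q=2$.

Very slow decay defeats both rules. Assume (R) and $\lambda_i\asymp1/(i\log^2(i+1))$, as occurs for periodic convolutions with suitable square integrable kernels. Condition (5) fails. Also $Q(\alpha)\asymp\alpha$, so

$$U(\alpha)\le\frac{N(\alpha)}{Q(\alpha)}\asymp\frac1{\alpha^2\log^2(1/\alpha)},\qquad V(\alpha)\asymp\frac1{\alpha^2\log(1/\alpha)},$$

and (7) fails as well.

Finally, the discrepancy principle is mentioned beside GCV in [7]. In its literal form it takes the largest $\alpha$ with $\sum r_i^2y_i^2\le\sigma^2$, and $\alpha=0$ if there is none. Under our assumptions this rule converges for no kernel and no solution. The cause is the fluctuation of the residual sum of squares, whose effect on rates is known [3].

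To see this, take $\alpha_j=\lambda_j$ and a small $\nu$ in Lemma 2(b). When $e\le1/20$, the Cauchy–Schwarz inequality and (10) give

$$\sum w_i\le\kappa\big(A_n(\alpha_j)/\alpha_j\big)^{1/2}\le C\sqrt{\nu n}.$$

With $\chi_i$ as in the proof of Lemma 4, the residual at $\alpha_j$ is at least $\delta^2\sum(1-2w_i)\chi_i$. By the central limit theorem, $\sum\chi_i>n+\sqrt n$ with probability above $1/5$ for large $n$. By Markov's inequality, $2\sum w_i\chi_i<\sqrt n$ with probability at least $1-C\sqrt\nu$. When both occur, the residual exceeds $\sigma^2$ and the chosen parameter is at most $\alpha_j$. Lemma 2(b) now excludes convergence.
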